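# Sharp growth conditions for doubly flexible logspline response models

Claude

*Autonomous unpublished manuscript*

Suppose that a conditional density is estimated by maximum likelihood from $n$ observations, in an exponential family built from $J$ B-splines in the input and $K$ B-splines in the response. Stone (1991) obtained rates of convergence and asymptotic normality when $JK=o(n^{1/2-\varepsilon})$. We find the growth conditions that these conclusions actually require. The conclusions about the coefficients and the density hold when $JK\log(JK)\le c_0n$, which, apart from the constant, is necessary for the estimate to exist. The fitted distribution and quantile functions, however, carry an explicit drift of order $JK/n$. Two degenerate cases aside, their stochastic error is $O_P(\sqrt{J/n})$ if and only if $JK^2=O(n)$, and their studentized errors are asymptotically standard normal if and only if $JK^2=o(n)$. On the boundary $JK^2\asymp n$ they attain the optimal rate for every degree of smoothness in the input, assuming only continuity in the response. Removing the drift then gives a confidence band for the true conditional distribution function.

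*Key words and phrases.* Conditional density, conditional quantiles, B-splines, incidental parameters, leverage, second-order bias.

## 1. Discussion of results

Let $Y_1,\dots,Y_n$ be independent responses observed at nonrandom inputs $x_1,\dots,x_n$, with $Y_i$ having density $f(\cdot|x_i)$. Inputs and responses range over compact intervals, both taken to be $[0,1]$, and $f$ is continuous and positive on the unit square. Write $F(\cdot|x)$ and $Q(\cdot|x)$ for the distribution and quantile functions of $f(\cdot|x)$.

We study the estimates of Stone (1991). Let $\mathscr H$ and $\mathscr S$ be spline spaces on $[0,1]$ with simple interior knots, fixed orders $r$ and $q$, and dimensions $J$ and $K$ that tend to infinity with $n$. In each space the ratio of the longest to the shortest knot interval stays bounded. The B-spline bases $\mathbf H=(H_j)$ and $\mathbf B=(B_k)$ are numbered from left to right, and each sums to one. The design satisfies Stone's condition

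$$M^{-1}n\int h^2\le\sum_i h^2(x_i)\le Mn\int h^2,\qquad h\in\mathscr H. \tag{1}$$

For a $J\times K$ array $\beta$, put

$$t_\beta(x,y)=\sum_{j,k}\beta_{jk}H_j(x)B_k(y),\qquad f_\beta(y|x)=\frac{\exp t_\beta(x,y)}{\int\exp t_\beta(x,y')\,dy'}.$$

Subtracting the row means from $\beta$ does not change $f_\beta$, so the parameter space is taken to be the space $\mathscr B$ of arrays with zero row sums. Let $\hat\beta$ maximize $\sum_i\log f_\beta(Y_i|x_i)$ over $\mathscr B$, and let $\beta^*$ maximize its expectation. These determine $\hat f,\hat F,\hat Q$ and $f^*,F^*,Q^*$.

Let $I^-(\beta)$ be the Moore–Penrose inverse of the information matrix $I(\beta)$. If a real parameter $\tau(\beta)$ has gradient $c(\beta)$, then the asymptotic standard deviation ASD and the standard error SE of $\hat\tau=\tau(\hat\beta)$ are the values of $(c^tI^-c)^{1/2}$ at $\beta^*$ and at $\hat\beta$. Put $\tau^*=\tau(\beta^*)$.

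Assuming $JK=o(n^{1/2-\varepsilon})$, Stone showed that $\hat\beta$ exists with probability tending to one and that the coefficients and the density are estimated at the rate $\sqrt{JK/n}$. He also obtained, for each $x$,

$$\sup_y|\hat F(y|x)-F^*(y|x)|=O_P(\sqrt{J/n}),\qquad \sup_p|\hat Q(p|x)-Q^*(p|x)|=O_P(\sqrt{J/n}). \tag{3}$$

For $\hat\tau=\hat f(y|x)$, for $\hat\tau=\hat F(y|x)$ with $0<y<1$, and for $\hat\tau=\hat Q(p|x)$ with $0<p<1$, he obtained

$$(\hat\tau-\tau^*)/\mathrm{ASD}\Rightarrow N(0,1),\qquad(\hat\tau-\tau^*)/\mathrm{SE}\Rightarrow N(0,1). \tag{4}$$

Unless the contrary is stated, our only growth assumption is

$$JK\log(JK)\le c_0n. \tag{2}$$

Here $c_0>0$ is a small constant determined by $q$, $r$, the mesh ratios, the constant in (1) and $\|\log f\|_\infty$. Section 2 extends Stone's Theorem 1 and his rates for $\hat f$ to the range (2). It also shows that, with probability tending to one, $\hat\beta$ does not exist when $JK\log(JK)/n$ exceeds another constant.

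The main result describes $\hat F$ and $\hat Q$ throughout the range (2). Put

$$\Sigma=\sum_i\mathbf H(x_i)\mathbf H(x_i)^t,\qquad w_i(x)=\mathbf H(x)^t\Sigma^{-1}\mathbf H(x_i),\qquad \Pi g(x)=\sum_iw_i(x)g(x_i),$$

so that $\Pi$ is least squares projection onto $\mathscr H$. The leverage function and its least squares residual are

$$v(x)=\sum_iw_i^2(x)=\mathbf H(x)^t\Sigma^{-1}\mathbf H(x),\qquad\rho=v-\Pi v.$$

Let $\kappa$ be the piecewise linear distribution function that gives equal mass to the knot intervals of $\mathscr S$. Define

$$W(y|x)=\sum_iw_i(x)[1(Y_i\le y)-F(y|x_i)],\qquad b(y|x)=\tfrac12K\rho(x)[\kappa(y)-F(y|x)]. \tag{5}$$

In Section 3 we prove that

$$\sup_y\big|\hat F(y|x)-F^*(y|x)-W(y|x)-b(y|x)\big|=o_P\big(\sqrt{J/n}+JK/n\big) \tag{6}$$

and

$$\sup_p\left|\hat Q(p|x)-Q^*(p|x)+\left[\frac{W(y|x)+b(y|x)}{f(y|x)}\right]_{y=Q(p|x)}\right|=o_P\big(\sqrt{J/n}+JK/n\big). \tag{7}$$

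The term $W$ has order $\sqrt{J/n}$ and is asymptotically a rescaled Brownian bridge. The drift $b$ has order $JK/n$. Informally, each basis function in the response adds $\rho(x)/2$ to the fitted mass, and the total is then renormalized.

The two orders coincide when $JK^2\asymp n$. Suppose that $r\ge2$ and that $f(\cdot|x)$ is not the same for all $x$. Section 4 shows that no design or knot sequence satisfying our assumptions can cancel the drift. The conclusions and their conditions are then as follows.

| Conclusion | Condition |
|---|---|
| Existence; rates for $\hat\beta$ and $\hat f$; (4) for $\hat f$ | (2), sharp up to the constant |
| (3) for every $x$ | $JK^2=O(n)$, necessary and sufficient under (2) |
| (4) for $\hat F$, or for $\hat Q$, at every point | $JK^2=o(n)$, necessary and sufficient under (2) |

To pass from $F^*$ to $F$, let $0<p_1\le r$ and $l=\lceil p_1\rceil-1$. Call $f$ *$p_1$-smooth in the input* if its derivatives in $x$ through order $l$ are bounded and the $l$th is Hölder in $x$ with exponent $p_1-l$, uniformly in $y$. Put

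$$\delta_{\mathscr S}=\sup_x\inf_{s\in\mathscr S}\|\log f(\cdot|x)-s\|_\infty,$$

which tends to zero by continuity alone. For such $f$, Section 5 gives

$$\|F^*-F\|_\infty+\|Q^*-Q\|_\infty=O(J^{-p_1}+\delta_{\mathscr S}/K). \tag{8}$$

Take $J\asymp n^{1/(2p_1+1)}$ and $K\asymp n^{p_1/(2p_1+1)}$. Then (2) holds and $JK^2\asymp n$, so (3) and (8) yield

$$\sup_y|\hat F(y|x)-F(y|x)|+\sup_p|\hat Q(p|x)-Q(p|x)|=O_P\big(n^{-p_1/(2p_1+1)}\big). \tag{9}$$

Stone obtained (9) for $p_1>1/2$, assuming smoothness of order $p_2>2p_1/(2p_1-1)$ in the response. He remarked that, for fixed $y$, a regression estimate needs no smoothness in $y$. By (9), the logspline estimate itself needs only continuity in $y$, and every $p_1>0$ is allowed. Section 5 also gives

$$\|\hat F-F^*\|_\infty+\|\hat Q-Q^*\|_\infty=O_P\big(\sqrt{J(\log n)/n}+JK(\log n)/n\big). \tag{10}$$

Thus, if $n$ is replaced by $n/\log n$ in the choice of $J,K$ and on the right of (9), the supremum over $x$ may be taken on the left. These are the optimal pointwise and uniform rates for regression with smoothness $p_1$ [Stone (1980, 1982)].

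Since $\rho$ and $\kappa$ are known, the drift can be removed. Set

$$\tilde F(y|x)=\hat F(y|x)-\tfrac12K\rho(x)[\kappa(y)-\hat F(y|x)].$$

If $f$ is $p_1$-smooth in the input, $K\asymp\sqrt{n/J}$ and $J^{2p_1+1}/n\to\infty$, then

$$P\Big(\sup_y|\tilde F(y|x)-F(y|x)|\le k_\alpha\sqrt{v(x)}\Big)\to1-\alpha, \tag{11}$$

where $k_\alpha$ is the upper $\alpha$ point of the Kolmogorov distribution. This band is simultaneous in $y$, and its target is $F$ rather than $F^*$.

The unconditional logspline theory is due to Stone (1989, 1990), where the gain of a factor $1/K$ in the approximation error of the distribution function already appears. Stone (1994) and Huang (2001) give $L_2$ rates for more general spline likelihood models, under conditions that here require $(JK)^2=o(n)$. For spline least squares, nearly linear growth of the dimension is allowed by Huang (2003), Belloni, Chernozhukov, Chetverikov and Kato (2015) and Chen and Christensen (2015). Cattaneo, Feng and Shigida (2024) treat nonlinear M-estimates, including distribution and quantile regression fitted separately at each level. For splines, their general results require the squared dimension to be $o(n)$, up to logarithms. Hou, Zhao, Li and van der Laan (2026) study penalized logsplines without an input variable. Lang, Liu and Qin (2026) show that conditional distribution functions in an exponential tilt model inherit the rate of the estimated interaction function.

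A leverage formula for the $O(1/n)$ bias in generalized linear models of fixed dimension is given by Cordeiro and McCullagh (1991), and $\rho/2$ is the analogue of their bias for Poisson fitted values. The accumulation of many small biases is the phenomenon of Neyman and Scott (1948); see also Portnoy (1988), Hahn and Newey (2004) and Cattaneo, Jansson and Ma (2019). The contribution here is the expansion (6)–(7), valid up to the order at which the estimate ceases to exist, together with its consequences. We do not determine the best constant in (2), and we do not treat data-dependent knots.

## 2. Parameter estimation

Set

$$\sigma=\sqrt{J/n},\qquad\eta=\sqrt{JK/n}.$$

By considering $JK\le\sqrt n$ and $JK>\sqrt n$ separately, we see from (2) that $\eta^2\log n=O(1)$. In particular, $\eta\to0$.

Throughout, $n$ is sufficiently large, and $M>0$ and $\gamma\in(0,1)$ denote constants that may change from line to line. The indices $j,k$ and the point $x$ may depend deterministically on $n$. Arrays are treated as vectors, with Euclidean norm $|\cdot|$ and maximum norm $|\cdot|_\infty$.

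**Theorem 1.** *Under* (2), *the following hold.*

(a) *$\hat\beta$ exists with probability tending to one.*

(b) *$\hat\beta_{jk}-\beta^*_{jk}=O_P(\eta)$, $\ K^{-1}\sum_k(\hat\beta_{jk}-\beta^*_{jk})^2=O_P(\eta^2)$, $\ |\hat\beta-\beta^*|^2=O_P(J^2K^2/n)$, and $|\hat\beta-\beta^*|_\infty=O_P(\eta\sqrt{\log JK})$.*

(c) *$\hat f(y|x)-f^*(y|x)=O_P(\eta)$, $\ \int[\hat f(y|x)-f^*(y|x)]^2dy=O_P(\eta^2)$, and $\|\hat f-f^*\|_\infty=O_P(\eta\sqrt{\log JK})$.*

*There is also a constant $C_0$ such that, if $JK\log(JK)\ge C_0n$ in place of* (2), *then the probability that $\hat\beta$ exists tends to zero.*

We use the following standard facts [de Boor (1978)]. The $B_k$ are nonnegative, each is supported on at most $q$ consecutive knot intervals, and $B_kB_{k'}=0$ for $|k-k'|\ge q$. Moreover, $\int B_k\asymp1/K$ and $\int(\theta^t\mathbf B)^2\asymp|\theta|^2/K$. The analogous facts hold for $\mathbf H$. Hence, by (1),

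$$\eta^2\sum_i\int t_a^2(x_i,y)\,dy\asymp|a|^2. \tag{12}$$

Applying (1) to $\sum_{|j'-j|<r}H_{j'}$ shows that $H_j$ is positive at no more than $Mn/J$ design points.

The first lemma is the familiar decay estimate for inverses of band matrices [Demko (1977); Demko, Moss and Smith (1984)].

**Lemma 1.** *Let $T$ be symmetric with eigenvalues in $[L^{-1},L]$, and let $d$ be a pseudometric on its index set. Suppose that entries of $T$ whose indices are more than $L$ apart vanish. If the supports of $u$ and $u'$ are at distance at least $h$, then $|u^tT^{-1}u'|\le M\gamma^h|u||u'|$, where $M$ and $\gamma$ depend only on $L$.*

**Proof.** In the series $T^{-1}=L^{-1}\sum_{m\ge0}(\mathrm{Id}-T/L)^m$, terms with $mL<h$ contribute nothing. The $m$th power has operator norm at most $(1-L^{-2})^m$. □

For a bounded function $g(y|x)$, define the array $\mu(g)$ by

$$\mu_{jk}(g)=\eta^2\sum_iH_j(x_i)\int B_k(y)g(y|x_i)\,dy.$$

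Then $|\mu(g)|_\infty\le M\|g\|_\infty$, and $\mu(g)\in\mathscr B$ if $\int g(y|x)\,dy\equiv0$. For a conditional density $g$, define the matrix $A(g)$ by

$$A(g)_{jk,j'k'}=\eta^2\sum_iH_j(x_i)H_{j'}(x_i)\left[\int B_kB_{k'}g(\cdot|x_i)-\int B_kg(\cdot|x_i)\int B_{k'}g(\cdot|x_i)\right]. \tag{13}$$

The Jacobian of $\beta\mapsto\mu(f_\beta)$ is $A(f_\beta)=\eta^2I(\beta)$. For uniformly bounded $g$ and $g'$, we have entry by entry

$$|A(g)-A(g')|\le M\|g-g'\|_\infty N,\qquad N_{jk,j'k'}=1(|j-j'|<r)\big[1(|k-k'|<q)+K^{-1}\big]. \tag{14}$$

The matrix $N$ is symmetric with bounded row sums, so its operator norm is bounded.

The next two lemmas are deterministic and are in the spirit of Stone (1989). They use neither (2) nor $J,K\to\infty$.

**Lemma 2.** *Suppose that $\|\log g\|_\infty\le L$. Then $A(g)$ vanishes on $\mathscr B^\perp$, its eigenvalues on $\mathscr B$ lie in $[M^{-1},M]$, and the absolute row sums of $A(g)^-$ are at most $M$.*

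**Proof.** We have

$$a^tA(g)a=\eta^2\sum_i\min_c\int[t_a(x_i,y)-c]^2g(y|x_i)\,dy.$$

This vanishes if every row of $a$ is constant. If $a\in\mathscr B$, the B-spline coefficients of $t_a(x_i,\cdot)$ sum to zero, so subtracting $c$ from each cannot decrease their sum of squares. The eigenvalue bounds follow as in (12). (This step is Stone's Lemma 11.)

Let $P$ be the orthogonal projection onto $\mathscr B^\perp$, which replaces each entry by its row mean. Take $z\in\mathscr B$ and set $a=A(g)^-z=(A(g)+P)^{-1}z$. Lemma 1 with $d=|j-j'|$ bounds the Euclidean norms of the rows:

$$|a_{j\cdot}|\le M\sum_{j'}\gamma^{|j-j'|}|z_{j'\cdot}|\le M\sqrt K\,|z|_\infty.$$

Write $A(g)=G-R$ according to the two terms in (13). The entries of $R$ are $O(1/K)$ and vanish for $|j-j'|\ge r$. The Schwarz inequality therefore gives $|Ra|_\infty\le M|z|_\infty$.

By (12) and Lemma 1 with $d=|j-j'|+|k-k'|$, the absolute row sums of $G^{-1}$ are bounded. Since $a=G^{-1}(z+Ra)$, we get $|a|_\infty\le M|z|_\infty$. For general $z$, use $A(g)^-z=A(g)^-(z-Pz)$ and $|z-Pz|_\infty\le2|z|_\infty$. □

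**Lemma 3.** *Given $L$, there are $\varepsilon_0>0$ and $M$ with the following property. If $\beta,z\in\mathscr B$, $\|\log f_\beta\|_\infty\le L$ and $|z|_\infty\le\varepsilon_0$, then the equation $\mu(f_{\beta+a}-f_\beta)=z$ has a unique solution $a\in\mathscr B$, and $|a|_\infty\le M|z|_\infty$.*

**Proof.** Consider the map of $\mathscr B$ into itself given by

$$T(a)=a+A(f_\beta)^-[z-\mu(f_{\beta+a}-f_\beta)].$$

Its derivative is $A(f_\beta)^-[A(f_\beta)-A(f_{\beta+a})]$. For $|a|_\infty\le1$ we have $\|f_{\beta+a}-f_\beta\|_\infty\le M|a|_\infty$. By (14) and Lemma 2, $T$ therefore has Lipschitz constant at most $1/2$, in the maximum norm, on a ball of fixed radius about zero.

Also $|T(0)|_\infty\le M|z|_\infty$. For small $\varepsilon_0$, then, $T$ is a contraction of the ball of radius $2|T(0)|_\infty$, and its fixed point is a solution. The solution is unique because the Jacobian is positive definite on $\mathscr B$ at every point. □

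The array $\beta^*$ is characterized by $\mu(f^*)=\mu(f)$. By uniform continuity there are $\beta^0\in\mathscr B$ with $\|\log f-\log f_{\beta^0}\|_\infty\to0$. Lemma 3 with $z=\mu(f-f_{\beta^0})$ gives

$$\|\log f^*-\log f\|_\infty\to0, \tag{15}$$

as is known from Stone (1989).

Put $V_i=\mathbf B(Y_i)-E\mathbf B(Y_i)$. From now on let $z\in\mathscr B$ be the array $z_{jk}=\eta^2\sum_iH_j(x_i)V_{ik}$. The likelihood equation is

$$\mu(\hat f-f^*)=z. \tag{16}$$

Set $A=A(f^*)$ and $\varphi=A^-z$.

The covariance matrix of $z$ is $\eta^2A(f)$. Let $c$ be nonrandom with $|c|=1$, and let $U$ be $c^tz$ or $c^t\varphi$. Then $U$ is a sum of independent centered variables bounded by $M\eta^2$, and its variance is at most $M\eta^2$. Bernstein's inequality and integration give

$$P(|U|\ge h)\le2\exp\left(-\frac{h^2}{M\eta^2(1+h)}\right),\qquad E|U|^m=O(\eta^m)\quad\text{for each }m\ge1. \tag{17}$$

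Let $\Omega=\{|z|_\infty\le\varepsilon_1\}$, where the small constant $\varepsilon_1$ is fixed in the proof of Lemma 4 and does not depend on $c_0$. Since $\log JK\le c_0\eta^{-2}$, a union bound in (17) shows that, for small $c_0$,

$$P(\Omega)\to1,\qquad|z|_\infty=O_P(\eta\sqrt{\log JK}). \tag{18}$$

By Lemma 3, $\hat\beta$ exists on $\Omega$, and there $a=\hat\beta-\beta^*$ satisfies $|a|_\infty\le M|z|_\infty\le1$. For a random variable $U$ and finite $m$, write

$$\|U\|_m=\big(E[|U|^m1_\Omega]\big)^{1/m}.$$

Put $\Delta=\hat f-f^*$, $t=t_a$, $\langle g\rangle(x)=\int g(x,y)f^*(y|x)\,dy$ and $\tilde t=t-\langle t\rangle$. Then $\hat f=f^*e^{\tilde t}/\langle e^{\tilde t}\rangle$. Taylor's formula gives, on $\Omega$,

$$\Delta=f^*\tilde t+R_2=f^*\big[\tilde t+\tfrac12(\tilde t^2-\langle\tilde t^2\rangle)\big]+R_3,\qquad|R_m|\le M(|t|^m+\langle|t|^m\rangle). \tag{19}$$

**Lemma 4.** *For each $m\ge1$, $\ \max_{j,k}\|a_{jk}\|_m=O(\eta)$ and $\max_{j,k}\|a_{jk}-\varphi_{jk}\|_m=O(\eta^2)$.*

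**Proof.** Since $\mu(f^*\tilde t)=Aa$, equations (16) and (19) give

$$a-\varphi=-A^-\mu(R_2). \tag{20}$$

Let $\alpha_m=\max_{j,k}\|a_{jk}\|_m$, which is finite. Each $t(x,y)$ is a convex combination of the $a_{jk}$. By Lemma 2 and Minkowski's inequality,

$$\max_{j,k}\|a_{jk}-\varphi_{jk}\|_m\le M\sup_{x,y}\|t^2(x,y)\|_m\le M_1\min(\varepsilon_1\alpha_m,\alpha_{2m}^2),$$

where $M_1$ depends on neither $m$ nor $\varepsilon_1$. Choose $\varepsilon_1\le1/(2M_1)$. The first bound and (17) give $\alpha_m\le2\max\|\varphi_{jk}\|_m=O(\eta)$ for every $m$. The second bound then gives the other assertion. □

We have $|\Delta|\le M(|t|+\langle|t|\rangle)$ and $\sup_y|t(x,y)|\le\max_k|\sum_jH_j(x)a_{jk}|$. Consequently

$$\sup_{x,y}\|\Delta(y|x)\|_m=O(\eta),\qquad\sup_x\Big\|\sup_y|\Delta(y|x)|\Big\|_4=O(K^{1/4}\eta). \tag{21}$$

**Proof of Theorem 1.** Parts (a)–(c) follow from (18), Lemma 4, (21) and the bounds $\|\Delta\|_\infty\le M|a|_\infty$ and $|a|_\infty\le M|z|_\infty$ on $\Omega$.

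For the last assertion, consider the pairs $(j,k)$ with $j$ a multiple of $r$ and $k$ a multiple of $q$. There are at least $JK/M$ of them, and the sets $\{(x,y):H_j(x)B_k(y)>0\}$ are disjoint. If $C_0$ is large, each set contains no observation with probability at least

$$(1-M/K)^{Mn/J}\ge(JK)^{-1/2}.$$

These events are pairwise nonpositively correlated, because $1-p-p'\le(1-p)(1-p')$. The number of empty sets thus has mean tending to infinity and variance at most its mean. So some set is empty with probability tending to one. The corresponding likelihood equation then reads $\mu_{jk}(\hat f)=0$, which is impossible. □

## 3. Functional estimation

**Theorem 2.** *Under* (2), *the expansions* (6) *and* (7) *hold. The process $W(Q(p|x)|x)/\sqrt{v(x)}$, $0\le p\le1$, converges in distribution, in the uniform norm, to a Brownian bridge. If $r=1$, then $b=0$ and the remainders are $o_P(\sigma)$.*

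Put $D=\hat F-F^*$, and let $\Pi$ act on the variable $x$. The proof rests on the decomposition

$$D=\Pi D+(D-\Pi D).$$

The likelihood equation shows that the first term is close to $W$, with no Taylor expansion. In the second term the linear part of $D$ nearly cancels, and the quadratic part concentrates at $b$.

Lemma 1, applied to $\sigma^2\Sigma$, gives $|w_i(x)|\le M\sigma^2\gamma^{J|x-x_i|}$. Also $r^{-1}\le|\mathbf H(x)|^2\le1$. Hence

$$\max_i|w_i(x)|\le M\sigma^2,\qquad\sum_i|w_i(x)|(1+J|x-x_i|)\le M,\qquad v(x)\asymp\sigma^2. \tag{22}$$

In particular, $K\|\rho\|_\infty=O(\eta^2)$. Set

$$\epsilon_i(x)=\sup_y|f(y|x)-f(y|x_i)|+2\|f-f^*\|_\infty.$$

By (15), (22) and uniform continuity,

$$\sup_x\sum_i|w_i(x)|\epsilon_i(x)\to0. \tag{23}$$

**Lemma 5.** *The Brownian bridge limit in Theorem 2 holds. Consequently $\sup_y|W(y|x)|=O_P(\sigma)$, and, whenever $h_n\to0$,*

$$\sup_{|y-y'|\le h_n}|W(y|x)-W(y'|x)|=o_P(\sigma).$$

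**Proof.** We use the following case of Theorem 2.2.1 of Koul (2002). For each $n$, let $U_{ni}$ be independent variables in $[0,1]$ with uniformly Lipschitz distribution functions $G_{ni}$. Let $\sum_id_{ni}^2=1$ and $\max_i|d_{ni}|\to0$. If the covariance function of $\sum_id_{ni}[1(U_{ni}\le p)-G_{ni}(p)]$ converges, then this process converges in distribution, in the uniform norm, to a continuous centered Gaussian process with the limiting covariance.

Take $U_{ni}=F(Y_i|x)$ and $d_{ni}=w_i(x)/\sqrt{v(x)}$. The conditions follow from (22) and the bounds on $f$. By (22) and (23), $\sum_id_{ni}^2\sup_p|G_{ni}(p)-p|\to0$, so the covariance tends to $\min(p,p')-pp'$. □

Let $\nu(y)$ be the number of $B_k$ supported in $[0,y]$. Then $|\nu(y)-K\kappa(y)|\le M$. Moreover, for every $\theta$,

$$\sum_{k\le\nu(y)}\theta_kB_k=(\theta^t\mathbf B)\,1_{[0,y]}\quad\text{outside }[y-M/K,\,y]. \tag{24}$$

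Put $S_y=\sum_{k\le\nu(y)}B_k$ and $\xi=\sum_iw_i(x)V_i$. The next lemma uses the likelihood equation to compare a fitted distribution with an empirical one; for this device in unconditional problems, see Nickl (2007).

**Lemma 6.** $\sup_y|\Pi D(y|x)-W(y|x)|=o_P(\sigma)$.

**Proof.** The weight $w_i(x)$ is a linear combination of the $H_j(x_i)$, with coefficients not depending on $i$. Hence (16) gives

$$\sum_iw_i(x)\int S_y\,\Delta(\cdot|x_i)=\sum_iw_i(x)[S_y(Y_i)-ES_y(Y_i)].$$

By (24), the left side differs from $\Pi D(y|x)$ by at most

$$MK^{-1}\sum_i|w_i(x)|\sup_{y'}|\Delta(y'|x_i)|.$$

By (21) and (22), this is $O_P(K^{-3/4}\eta)=O_P(K^{-1/4}\sigma)$.

The spline $S_y$ takes values in $[0,1]$, and it is nonincreasing because its coefficients are. Write $S_y=\int_0^11(S_y>\lambda)\,d\lambda$. The right side is then an average of values or left limits of $W(\cdot|x)$ at points within $M/K$ of $y$. Lemma 5 completes the proof. □

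Let $u=t_\varphi$. By (17) and Lemma 4, uniformly in $(x,y)$,

$$\|u(x,y)\|_m=O(\eta),\qquad\|t(x,y)-u(x,y)\|_m=O(\eta^2). \tag{25}$$

**Lemma 7.** *For every $x$ and every bounded nonrandom function $g$,*

$$\Big\|\sup_y\Big|\int_0^yu(x,y')g(y')\,dy'\Big|\Big\|_4\le M\sigma\|g\|_\infty.$$

*In particular, $\|\langle u\rangle(x)\|_4\le M\sigma$.*

**Proof.** Suppose that $\|g\|_\infty=1$. The integral over an interval $\mathcal I$ of length $h$ is $c^t\varphi$, where $c_{jk}=H_j(x)\int_{\mathcal I}B_kg$. Here $|c|_\infty\le M/K$ and $\sum|c_{jk}|\le h$, so $|c|^2\le Mh/K$. By (17), $\|c^t\varphi\|_4\le M\sigma\sqrt h$.

The largest of the $2^m$ dyadic increments at level $m$ therefore has norm at most $M\sigma2^{-m/4}$. Sum over $m$ and use continuity in $y$. □

The next lemma identifies the source of the drift. The density $f$ does not appear in the leading term.

**Lemma 8.**

$$\sup_x\Big\|\sup_y\Big|\int_0^yu^2(x,y')f^*(y'|x)\,dy'-Kv(x)\kappa(y)\Big|\Big\|_1=o(\eta^2).$$

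**Proof.** All estimates below are uniform in $x$, $y$ and $k$. Write $u(x,\cdot)=\theta^t\mathbf B$, so that $\|\theta_k\|_2=O(\eta)$. Put $\Gamma=\int\mathbf B\mathbf B^tf^*(\cdot|x)$. By Lemma 1, the operator norm and the absolute row sums of $\Gamma^{-1}$ are $O(K)$.

The equation $A\varphi=z$ implies

$$\xi_k=\sum_iw_i(x)\int B_k(y)[u(x_i,y)-\langle u\rangle(x_i)]f^*(y|x_i)\,dy.$$

Since $u(\cdot,y)\in\mathscr H$, we also have

$$(\Gamma\theta)_k=\sum_iw_i(x)\int B_k(y)u(x_i,y)f^*(y|x)\,dy.$$

Subtract, and use (23), (25), Lemma 7 and $\sigma=o(\eta)$. This gives

$$\|\xi_k-(\Gamma\theta)_k\|_2=o(\eta/K),\qquad\|\xi_k\|_2=O(\eta/K),\qquad\|\theta_k-(\Gamma^{-1}\xi)_k\|_2=o(\eta).$$

By (24), the integral $\int_0^yu^2f^*$ differs from $\sum_{k\le\nu(y)}\theta_k(\Gamma\theta)_k$ by $O(\eta^2/K)$ in $\|\cdot\|_1$. Therefore

$$\Big\|\int_0^yu^2f^*-T_y\Big\|_1=o(\eta^2),\qquad T_y=\sum_{k\le\nu(y)}\xi_k(\Gamma^{-1}\xi)_k. \tag{26}$$

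To find the mean of $T_y$, note that

$$E\xi\xi^t-v(x)\Gamma=\sum_iw_i^2(x)\left\{\int\mathbf B\mathbf B^t[f(\cdot|x_i)-f^*(\cdot|x)]-E\mathbf B(Y_i)\,E\mathbf B(Y_i)^t\right\}.$$

By (22) and (23), every entry of this matrix is $o(\sigma^2/K)$. Hence $E[\xi_k(\Gamma^{-1}\xi)_k]=v(x)+o(\sigma^2)$, and

$$ET_y=Kv(x)\kappa(y)+o(\eta^2). \tag{27}$$

For the variance, write $T_y=\xi^tZ\xi$, where $Z$ is symmetric with operator norm $O(K)$. We have $|V_i|\le2$, and the $K\times K$ covariance matrix $C_i$ of $V_i$ has operator norm $O(1/K)$. By independence,

$$\begin{aligned}\operatorname{var}T_y&=\sum_iw_i^4\operatorname{var}(V_i^tZV_i)+2\sum_{i\ne i'}w_i^2w_{i'}^2\operatorname{tr}(ZC_iZC_{i'})\\&\le M(K^2\sigma^6+K\sigma^4)=o(\eta^4).\end{aligned} \tag{28}$$

Equations (26)–(28) prove the assertion with the supremum over $y$ outside the norm. Both functions being compared are nondecreasing in $y$. Their largest difference is therefore at most their largest difference at the points $\kappa^{-1}(m/L)$, $0\le m\le L$, plus $Kv(x)/L$. Let $n\to\infty$ and then $L\to\infty$. □

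Denote the linear part of $D$ by

$$\Lambda(y|x)=\int t(x,y')[1(y'\le y)-F^*(y|x)]f^*(y'|x)\,dy'.$$

**Lemma 9.** *Uniformly in $x$,*

(a) $\big\|\sup_y\big|D(y|x)-\Lambda(y|x)-\tfrac12Kv(x)[\kappa(y)-F(y|x)]\big|\big\|_1=o(\eta^2)$;

(b) $\big\|\sup_y|\Lambda(y|x)-\Pi\Lambda(y|x)|\big\|_1=o(\sigma+\eta^2)$.

**Proof.** Integrate the second expansion in (19) from $0$ to $y$. The linear term gives $\Lambda$. By Lemma 4, $\|\int|R_3|\,dy\|_1=O(\eta^3)$. By (25) and Lemma 7,

$$\|\tilde t(x,y)-u(x,y)\|_2=O(\eta^2+\sigma)=o(\eta),$$

so $\|\int|\tilde t^2-u^2|\,dy\|_1=o(\eta^2)$. The quadratic term may thus be replaced by

$$\frac12\left[\int_0^yu^2f^*-F^*(y|x)\int_0^1u^2f^*\right].$$

Part (a) follows from Lemma 8 and (15).

For (b), substitute $t(x,y')=\sum_iw_i(x)t(x_i,y')$ in the definition of $\Lambda(y|x)$. With $g_i=f^*(\cdot|x)-f^*(\cdot|x_i)$, the difference $\Lambda-\Pi\Lambda$ becomes

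$$\sum_iw_i(x)\left\{\int_0^yt(x_i,\cdot)g_i-F^*(y|x)\int_0^1t(x_i,\cdot)g_i-\langle t\rangle(x_i)\int_0^yg_i\right\}.$$

Now $\|g_i\|_\infty\le\epsilon_i(x)$. By Lemma 7 and (25), the supremum over $y$ of the absolute value of the expression in braces has norm at most $M\epsilon_i(x)(\sigma+\eta^2)$. Apply (23). □

**Proof of Theorem 2.** By Lemma 9 and (22), uniformly in $y$,

$$D-\Pi D=\frac K2\Big\{v(x)[\kappa(y)-F(y|x)]-\sum_iw_i(x)v(x_i)[\kappa(y)-F(y|x_i)]\Big\}+o_P(\sigma+\eta^2).$$

By (23), replacing $F(y|x_i)$ by $F(y|x)$ costs $o(\eta^2)$, and it turns the leading term into $b(y|x)$. Together with Lemma 6, this proves (6).

Next, put $\hat y=\hat Q(p|x)$, $y^*=Q^*(p|x)$ and $y=Q(p|x)$. Then

$$\int_{y^*}^{\hat y}f^*(y'|x)\,dy'=-D(\hat y|x).$$

Hence $\sup_p|\hat y-y^*|=O_P(\sigma+\eta^2)$, while $\sup_p|y^*-y|\to0$ by (15). Uniformly in $p$, the left side is therefore $(\hat y-y^*)[f(y|x)+o_P(1)]$. The function $b(\cdot|x)$ has Lipschitz constant $O(\eta^2)$. By (6) and Lemma 5, it follows that

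$$D(\hat y|x)=W(y|x)+b(y|x)+o_P(\sigma+\eta^2)$$

uniformly in $p$. This proves (7).

If $r=1$, then $v$ and $D(y|\cdot)$ belong to $\mathscr H$. Thus $\rho=0$ and $D=\Pi D$, and Lemma 6 can be used in place of (6). □

## 4. Asymptotic normality

**Theorem 3.** *Assume* (2).

(a) *The limits* (4) *hold for $\hat f(y|x)$.*

(b) *If $JK^2=O(n)$, then* (3) *holds. If $JK^2=o(n)$, then* (4) *holds for $\hat F(y|x)$, $0<y<1$, and for $\hat Q(p|x)$, $0<p<1$.*

(c) *Suppose that $r\ge2$, that $f(\cdot|x)$ is not the same for all $x$, and that $JK^2/n\not\to0$. Then there are fixed $x$ and fixed $y,p\in(0,1)$ at which both limits in* (4) *fail, for $\hat F(y|x)$ and for $\hat Q(p|x)$. If $JK^2/n$ is unbounded, these points can be chosen so that both bounds in* (3) *fail as well. For each fixed $h$, the probability that $\hat\tau\pm h\,\mathrm{SE}$ contains $\tau^*$ then has lower limit zero.*

**Lemma 10.** *Let $c\in\mathscr B$ be nonzero and nonrandom, possibly depending on $n$. Then*

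$$c^t\varphi/(\eta^2c^tA^-c)^{1/2}\Rightarrow N(0,1).$$

*If $|\hat c-c|=o_P(|c|)$, then $\hat c^tA(\hat f)^-\hat c/(c^tA^-c)\to1$ in probability.*

**Proof.** By (14), (15) and Lemma 2,

$$\operatorname{var}(c^t\varphi)=\eta^2c^tA^-A(f)A^-c=(1+o(1))\,\eta^2c^tA^-c\asymp\eta^2|c|^2.$$

The independent summands are $O(\eta^2|c|)$, so Lindeberg's theorem applies.

By (13), (21) and Minkowski's inequality, each entry of $A(\hat f)-A$ has $\|\cdot\|_2$ norm at most $M\eta$ times the corresponding entry of $N$. Since $A^-c$ is nonrandom, it follows that $|[A(\hat f)-A]A^-c|=O_P(\eta|c|)$. On $\Omega$, the operator norm of $A(\hat f)^-$ is bounded by Lemma 2. Hence

$$c^t[A(\hat f)^--A^-]c=c^tA(\hat f)^-[A-A(\hat f)]A^-c=O_P(\eta|c|^2).$$

Replacing $c$ by $\hat c$ in $c^tA(\hat f)^-c$ changes it by $o_P(|c|^2)$. □

The necessity of the growth conditions comes from the fact that the leverage is a piecewise polynomial of too high a degree to be fitted in $\mathscr H$.

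**Lemma 11.** *If $r\ge2$, then for every $\varepsilon>0$ the set $\{x:|\rho(x)|\le\varepsilon\sigma^2\}$ has Lebesgue measure at most $M\varepsilon^{1/(2r-2)}$.*

**Proof.** Let $[d_0,d_1]$ be a knot interval of $\mathscr H$, and let $d_2,d_3,\dots$ be the following knots, continued by repetitions of $1$. On this interval write $\mathbf H(x)=\mathbf e\,x^{r-1}+\text{lower powers}$. The last B-spline that does not vanish identically there equals

$$(x-d_0)^{r-1}\Big/\prod_{m=1}^{r-1}(d_m-d_0).$$

Thus $|\mathbf e|\ge J^{r-1}/M$.

On the interval, $\Pi v$ has degree at most $r-1<2r-2$. So $\rho$ is a polynomial of degree $2r-2$ there, with leading coefficient

$$\mathbf e^t\Sigma^{-1}\mathbf e\ge\sigma^2J^{2r-2}/M.$$

If $|\rho(x)|\le\varepsilon\sigma^2$, then $x$ lies within $M\varepsilon^{1/(2r-2)}/J$ of one of the $2r-2$ complex roots of this polynomial. Sum over the at most $J$ knot intervals. □

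**Proof of Theorem 3.** The gradients of $f_\beta(y|x)$ and $F_\beta(y|x)$ belong to $\mathscr B$ and have entries

$$c^f_{jk}=f_\beta(y|x)H_j(x)\Big[B_k(y)-\int B_kf_\beta(\cdot|x)\Big],$$

$$c^F_{jk}=H_j(x)\int B_k(y')[1(y'\le y)-F_\beta(y|x)]f_\beta(y'|x)\,dy'.$$

The gradient of the quantile is $c^Q=-c^F/f_\beta(y|x)$, evaluated at $y=Q_\beta(p|x)$. Below, a gradient is evaluated at $\hat\beta$ if it carries a hat and at $\beta^*$ otherwise.

(a) Since $q^{-1}\le|\mathbf B(y)|^2\le1$ and $K\to\infty$, we have $|c^f|\asymp1$. By (19) and Lemma 4, $\Delta(y|x)=(c^f)^t\varphi+O_P(\eta^2)$. By (21), $|\hat c^f-c^f|=O_P(\eta)$. Apply Lemma 10.

(b) Since $\eta^2/\sigma=\sqrt{JK^2/n}$, the first assertion follows from Theorem 2. Suppose now that $JK^2=o(n)$, so that $\eta^2=o(\sigma)$.

We always have $|c^F|\le MK^{-1/2}$. For $y$ in a compact subset of $(0,1)$, the entries with $k\le\nu(y)$ show that $|c^F|\asymp K^{-1/2}$. By (19) and Lemma 4,

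$$D(y|x)=(c^F)^t\varphi+O_P(\eta^2),$$

also when $y$ depends on $n$. By (21), $|\hat c^F-c^F|=O_P(\eta K^{-1/2})$. Lemma 10 now gives (4) for $\hat F$.

By (6), (7), (15) and Lemma 5,

$$\hat y-y^*=-D(y^*|x)/f^*(y^*|x)+o_P(\sigma)=(c^Q)^t\varphi+o_P(\sigma).$$

Since $K^{1/4}\eta\to0$, (21) and (15) imply that $\hat f(\hat y|x)/f^*(y^*|x)\to1$ in probability. On $\Omega$, moving $y$ by $h$ changes $\hat c^F$ by at most $M\sqrt{h/K}$ in Euclidean norm. Hence $|\hat c^Q-c^Q|=o_P(K^{-1/2})$, and Lemma 10 gives (4) for $\hat Q$.

(c) Pass to a subsequence along which $JK^2/n\to\lambda\in(0,\infty]$, taking $\lambda=\infty$ if the sequence is unbounded. The functions $\kappa$ are uniformly Lipschitz, so we may also suppose that $\kappa\to\kappa_0$ uniformly.

Since $F(\cdot|x)$ varies with $x$, there are $y\in(0,1)$ and an interval $\mathcal U$ of positive length such that $F(y|x)\ne\kappa_0(y)$ for $x\in\mathcal U$. Choose $\varepsilon$ so that the bound in Lemma 11 is less than half the length of $\mathcal U$. By Fatou's lemma, some $x\in\mathcal U$ satisfies $|\rho(x)|>\varepsilon\sigma^2$ for infinitely many $n$ in the subsequence.

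Fix this $x$ and put $p=F(y|x)$. Along a further subsequence, $b(y|x)$ has constant sign, $|b(y|x)|\asymp\eta^2$, and

$$b(y|x)/\sqrt{v(x)}\to b_0\ne0,$$

where $|b_0|=\infty$ exactly when $\lambda=\infty$.

If $\lambda<\infty$, Theorem 2 gives $D(y|x)/\sqrt{v(x)}\Rightarrow N(b_0,p(1-p))$. If $\lambda=\infty$, it gives $D(y|x)/b(y|x)\to1$ in probability. By (7), the same statements hold with $-f(y|x)[\hat Q(p|x)-Q^*(p|x)]$ in place of $D(y|x)$. In each case $P(\hat\tau>\tau^*)$ has a limit different from $1/2$. So no positive normalization, random or not, can produce a standard normal limit.

When $\lambda=\infty$, we have moreover $|\hat\tau-\tau^*|/\sigma\to\infty$ in probability, so (3) fails. On $\Omega$ the gradients $\hat c^F$ and $\hat c^Q$ have norm $O(K^{-1/2})$, and therefore $\mathrm{SE}\le M\sigma$ by Lemma 2. The coverage probability thus tends to zero along the subsequence. □

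## 5. Approximation error and uniform bounds

**Theorem 4.** *Under* (2), *the bound* (10) *holds. If $f$ is $p_1$-smooth in the input, where $0<p_1\le r$, then* (8) *holds. If in addition $K\asymp\sqrt{n/J}$ and $J^{2p_1+1}/n\to\infty$, then* (11) *holds, and $\tilde F(\cdot|x)$ is a distribution function with probability tending to one.*

We first fit an ordinary logspline model at each $x$. For $\theta$ in $\Theta=\{\theta\in\mathbb R^K:\sum_k\theta_k=0\}$, let $g_\theta$ be the density proportional to $\exp(\theta^t\mathbf B)$.

**Lemma 12.** *For each $x$ there is a unique $\theta(x)\in\Theta$ with $\int\mathbf Bg_{\theta(x)}=\int\mathbf Bf(\cdot|x)$. It satisfies*

$$\|\log g_{\theta(x)}-\log f(\cdot|x)\|_\infty\le M\delta_{\mathscr S}.$$

*If $f$ is $p_1$-smooth in the input, then each $\theta_k(\cdot)$ has $l$ derivatives, and*

$$|\theta_k^{(l)}(x)-\theta_k^{(l)}(x')|\le M|x-x'|^{p_1-l},$$

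*where $M$ does not depend on $k$ or $K$.*

**Proof.** Put $\Psi(\theta)=K\int\mathbf Bg_\theta$ and $\zeta(x)=K\int\mathbf Bf(\cdot|x)$. Lemmas 2 and 3 apply to $\Psi$, as the special case $n=J=r=1$. Normalizing a best spline approximation to $\log f(\cdot|x)$ gives $\theta^0\in\Theta$ with $\|\log g_{\theta^0}-\log f(\cdot|x)\|_\infty\le2\delta_{\mathscr S}$. Lemma 3, with right side $\zeta(x)-\Psi(\theta^0)$, proves the first two assertions.

For the last assertion we use maximum norms throughout. The map $\Psi$ is injective with invertible derivative, so it is a smooth diffeomorphism onto an open subset of the hyperplane $\sum_k\zeta_k=K$. The $m$th derivative of $\Psi_k$ in directions $e_1,\dots,e_m$ is $K$ times the joint cumulant of $B_k,e_1^t\mathbf B,\dots,e_m^t\mathbf B$ under $g_\theta$. Expanding the cumulant in moments bounds this derivative by

$$M_m\,K\int B_kg_\theta\;\prod_{i=1}^m|e_i|_\infty.$$

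Thus, wherever $\|\log g_\theta\|_\infty\le L$, the derivatives of $\Psi$ of each fixed order are bounded independently of $K$. By Lemma 2, so is the inverse of its first derivative. Repeated differentiation of $\Psi\circ\Psi^{-1}=\mathrm{id}$ gives such bounds for the derivatives of $\Psi^{-1}$. By Lemma 3, these bounds hold on balls of a fixed radius, within the hyperplane, about the points $\zeta(x)$.

Since $K\int B_k\le M$, the derivatives of $\zeta$ through order $l$ are bounded, and $\zeta^{(l)}$ is Hölder with exponent $p_1-l$ and bounded constant. The chain rule for $\theta=\Psi^{-1}\circ\zeta$ gives the required inequality whenever $|x-x'|$ is below a fixed constant. Subdividing $[0,1]$ extends it to all $x,x'$. □

**Proof of Theorem 4.** We begin with (8). Put $g(y|x)=g_{\theta(x)}(y)$. Since $\int S_y[g(\cdot|x)-f(\cdot|x)]=0$, (24) and Lemma 12 give

$$\sup_{x,y}\Big|\int_0^yg(y'|x)\,dy'-F(y|x)\Big|\le M\delta_{\mathscr S}/K. \tag{29}$$

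The Jackson theorem for splines [de Boor (1978), Chapter XII] states that, for $l<r$, a function $\psi\in C^l[0,1]$ is within $Mh^l\omega(\psi^{(l)},h)$ of $\mathscr H$ in the uniform norm. Here $h$ is the mesh size and $\omega$ is the modulus of continuity. Apply this to each $\theta_k(\cdot)$ and subtract row means. We obtain $\beta^0\in\mathscr B$ with $\|\log f_{\beta^0}-\log g\|_\infty\le MJ^{-p_1}$.

Now $\mu(g)=\mu(f)=\mu(f^*)$. Lemma 3, with right side $\mu(g-f_{\beta^0})$, therefore gives $|\beta^*-\beta^0|_\infty\le MJ^{-p_1}$. Hence $\|f^*-g\|_\infty\le MJ^{-p_1}$. With (29), this proves (8) for $F^*$. The bound for $Q^*$ follows because $f$ is bounded away from zero.

Next we prove (10). By (18)–(20),

$$\|D\|_\infty\le\sup_{x,y}|c^F(x,y)^t\varphi|+O_P(\eta^2\log n).$$

Recall that $|c^F|\le MK^{-1/2}$ and $\eta^2\log n=O(1)$. By (17), for a large constant $M_1$ and every $(x,y)$,

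$$P\big(|c^F(x,y)^t\varphi|>M_1\sigma\sqrt{\log n}\big)\le n^{-3}.$$

On each knot interval of $\mathscr H$, the function $\log f^*(y|x)-\log f^*(0|x)$ is a bounded polynomial in $x$ of degree less than $r$. Markov's inequality for polynomials bounds its derivative by $MJ$, and differentiating the normalizing constant then gives $|\partial_x\log f^*|\le MJ$. Also $|H_j'|\le MJ$. Thus $c^F(x,y)$ is Lipschitz in the $\ell^1$ norm, with constant $MJ$, on each product of a knot interval with $[0,1]$.

Choose a grid of mesh $1/n$ in each such product, with $O(n^2)$ points in all. The discretization error is at most $M(J/n)|\varphi|_\infty=O_P(\sigma^2)$. A union bound proves (10) for $\hat F$. The bound for $\hat Q$ follows because $f^*$ is bounded away from zero.

Finally, under the conditions for (11), $\eta^2\asymp\sigma$ and the right side of (8) is $o(\sigma)$. Moreover,

$$\tilde F-(\hat F-b)=\tfrac12K\rho\,(\hat F-F)=o_P(\sigma)$$

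uniformly in $y$. By (6), $\sup_y|\tilde F-F-W|=o_P(\sigma)$, and (11) follows from Lemma 5. The function $\tilde F(\cdot|x)$ equals $0$ at $0$ and $1$ at $1$. On $\Omega$ its derivative is $\hat f+O(\eta^2)$, which is positive for large $n$. □
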